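# How common are multiple survival-of-the-fittest outcomes? Exact exponents for dense random bivirus networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two competing Susceptible–Infected–Susceptible (SIS) viruses on a two-layer network can be bistable: either can eliminate the other, depending on the initial state. We determine how common this is. Among all pairs of strongly connected digraphs on $n$ nodes, a fraction $2^{-n/2+o(n)}$ is bistable for some infection rates. Outside an exceptional fraction that is also $2^{-n/2+o(n)}$, a single equilibrium attracts every interior state, for all supercritical rates. More generally, we find the exact exponents for dense random layers with bounded weights, independent and identically distributed across pairs of nodes. If the difference of the layers has reciprocity $\omega\in(-1,1)$, both probabilities are exponentially small and at least $((1-\omega)/2)^{n/2+o(n)}$. This value is exact under an explicit condition, and hub nodes can beat it when the condition fails. For Erdős–Rényi layers with polynomially growing degree and bounded reproduction number, the outcome is unique with probability tending to one. The proofs reduce the long-run dynamics on well-mixing layers to one scalar function of the node degrees.

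## 1. Introduction

When two viruses compete for the same hosts, the basic question is which of them survives. The networked bivirus SIS model is a standard setting for this question [2, 3, 4]. Its usual phase diagram, going back to Sahneh and Scoglio [2], has three regions: virus 1 wins, virus 2 wins, or the two coexist.

Uniqueness of the outcome is known under structural hypotheses, for example when one layer dominates the other [3, 6]. Monotone systems theory gives convergence from almost all initial states for generic parameters, but does not give a unique limit [6, 8]. In fact the limit need not be unique. Bistable examples with two or three nodes appear in [5, 6], and examples with several stable coexistence equilibria in [7]. Ye, Anderson, Janson, Gracy and Johansson [1] showed that almost any layer, of any size, can be paired with a second layer that makes the system bistable.

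The second layer in [1] is a tuned perturbation of the first. This leaves open whether dependence on the initial state should be expected in a large network that nobody has tuned. The law of large numbers does not settle the matter. Two random layers with comparable rates approximate a system with a whole line of equilibria, so small fluctuations decide the outcome.

This paper answers the question for dense random networks, and partly for sparser ones. We first express the equilibria and their attraction through the in- and out-degrees, for any pair of well-mixing layers. We then compute the exact exponential rates of bistability and of non-uniqueness in the dense case. For uniformly random digraphs, both probabilities are $2^{-n/2+o(n)}$. The three-region diagram, with a globally attracting equilibrium in each region, is therefore correct for almost every pair of digraphs. To our knowledge, neither this fact nor the size of the exceptional set was known.

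Three ideas come from other areas. The approximation of a spectral radius by products of in- and out-degrees appears in [9]. We use Lindeberg's replacement method as in [10]. The separation of a large deviation into a Gaussian bulk and a few localized coordinates is familiar from the largest eigenvalue of Wigner matrices [11, 12].

### Paper Outline

Section 2 describes the model and the problem. Section 3 states the results, which are proved in the Appendices. Section 4 gives two case studies, and Section 5 concludes.

### Notation and Preliminaries

Products, quotients and inequalities of vectors in $\mathbb R^n$ are entrywise. We write $\langle u\rangle=\frac1n\sum_iu_i$ and $\|u\|=\langle u^2\rangle^{1/2}$. For a matrix, $\|\cdot\|$ is the spectral norm and $\rho$ the spectral radius. We put $\Pi=\mathbf 1\mathbf 1^\top/n$. In fixed dimensions, $|\cdot|$ is the Euclidean norm.

A layer is a nonnegative matrix $A$, where $a_{ij}$ is the weight of the edge from $j$ to $i$. Its in-degrees are $A\mathbf 1$ and its out-degrees are $A^\top\mathbf 1$. The state space is $\Delta=\{(x,y):x,y\ge0,\ x+y\le\mathbf 1\}$.

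## 2. Bivirus Network Model

Let $x_i$ and $y_i$ be the fractions of population $i$ infected by virus 1 and virus 2. With layers $A,B$ and infection rates $\tau_1,\tau_2$, the dynamics are

$$\dot x=-x+\tau_1(I-X-Y)Ax,\qquad \dot y=-y+\tau_2(I-X-Y)By,\tag{1}$$

where $X=\operatorname{diag}(x)$ and $Y=\operatorname{diag}(y)$.

**Assumption 1.** Both layers are irreducible.

**Assumption 2.** Both viruses are supercritical: $\tau_1\rho(A)>1$ and $\tau_2\rho(B)>1$.

Throughout, $R=\tau_1\rho(A)$ is the reproduction number of virus 1, and $h=1-1/R$. We use the following known facts [4, 6, 13].

**Proposition 1.** *Under Assumptions 1 and 2:*

1. *Each virus alone has a unique positive equilibrium, $\bar x$ or $\bar y$, whose entries increase strictly with its rate. Solutions of (1) satisfy $\limsup x\le\bar x$ and $\limsup y\le\bar y$.*
2. *The set $\operatorname{Int}\Delta$ is forward invariant. It contains every equilibrium other than $(0,0)$, $(\bar x,0)$ and $(0,\bar y)$. These others are the coexistence equilibria.*
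3. *The equilibrium $(\bar x,0)$ is locally exponentially stable if and only if $\rho(\tau_2(I-\bar X)B)<1$. The condition for $(0,\bar y)$ is $\rho(\tau_1(I-\bar Y)A)<1$.*
4. *The flow preserves the order in which $(x,y)\preceq(x',y')$ means $x\ge x'$ and $y\le y'$.*

The system is *bistable* if both $(\bar x,0)$ and $(0,\bar y)$ are locally exponentially stable. It has a *unique outcome* if one equilibrium attracts all of $\operatorname{Int}\Delta$.

For random layers, set $\zeta_{ij}=(na_{ij}-1,\ na_{ji}-1,\ nb_{ij}-1,\ nb_{ji}-1)$ for $i\neq j$.

**Assumption 3.** The diagonals of $A$ and $B$ vanish. The vectors $\zeta_{ij}$, $i<j$, are independent copies of a bounded, centred vector $\zeta$ whose law does not depend on $n$, and $\zeta_{21}$ has the same law as $\zeta_{12}$. The variables $n(b_{12}-a_{12})$ and $n(b_{21}-a_{21})$ have variance $v>0$ and correlation $\omega\in(-1,1)$.

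We call $\omega$ the *reciprocity*. The layers may be weighted, and may depend on each other.

**Problem formulation.** Fix a nonempty set $\mathcal R\subset(1,\infty)$. Let $\mathcal B_n$ be the event that Assumption 1 holds and that (1) is bistable for some supercritical rates with $R\in\mathcal R$. Define $\mathcal M_n\supset\mathcal B_n$ in the same way, with "is bistable" replaced by "has no unique outcome". We seek the probabilities of these events, and the outcome when they fail.

## 3. Main Results

### 3.1. Reduction to the degree sequences

By rescaling the rates, we may normalize the layers so that $\langle A\mathbf 1\rangle=\langle B\mathbf 1\rangle=1$. The degree deviations are then

$$r=A\mathbf 1-\mathbf 1,\quad c=A^\top\mathbf 1-\mathbf 1,\quad r'=B\mathbf 1-\mathbf 1,\quad c'=B^\top\mathbf 1-\mathbf 1,$$

and we put $w_i=(r_i,c_i,r_i',c_i')$. For a point $w=(r,c,r',c')\in\mathbb R^4$ and $\theta\in[0,1]$, define

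$$k=(1+r')(1+c')-(1+r)(1+c),\qquad r^\theta=(1-\theta)r+\theta r',$$

$$\psi_{h,\theta}(w)=\frac{(r'-r)k}{(1+hr^\theta)^2},\qquad \phi_h(w)=\int_0^1\psi_{h,\theta}(w)\,d\theta=\frac{(r'-r)k}{(1+hr)(1+hr')}.$$

Inside $\langle\cdot\rangle$, these quantities are evaluated at the $w_i$.

**Theorem 1.** *Fix $L\ge1$ and let $n$ be sufficiently large in terms of $L$. Let $A,B$ be normalized irreducible layers with all degrees at most $L$ and*

$$\|A-\Pi\|,\ \|B-\Pi\|\le\epsilon\le n^{-1/L}.$$

*Fix $\tau_1$ with $R>1$. Suppose that either (a) $R\le L$, or (b) all entries are at most $L/n$ and all in-degrees are at least $1/L$. Then there is a continuous function $T:[0,1]\to(0,\infty)$ with the following properties for supercritical $\tau_2$. Implied constants depend only on $L$.*

1. *Coexistence equilibria correspond bijectively to the solutions $\theta\in(0,1)$ of $T(\theta)=\tau_2$. They satisfy $\langle y\rangle/\langle x+y\rangle=\theta+O(\epsilon)$.*
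2. *The system is bistable if and only if $T(1)<\tau_2<T(0)$.*
3. *The outcome is unique for every $\tau_2$ if and only if $T$ is strictly increasing. In that case virus 1 wins for $\tau_2\le T(0)$, virus 2 wins for $\tau_2\ge T(1)$, and they coexist in between.*
4. *We have*

$$\log\frac{T(\theta)}{\tau_1}=-\Big\langle\frac{k}{1+hr^\theta}\Big\rangle+O(\epsilon^3),\tag{2}$$

*and the error has Lipschitz constant $O(h\epsilon^3)$ in $\theta$.*

The derivative of the main term in (2) is $h\langle\psi_{h,\theta}\rangle$. Up to an error $O(\epsilon^3)$, the outcome is therefore unique when $\langle\psi_{h,\theta}\rangle>0$ for all $\theta$, and bistability is possible when $\langle\phi_h\rangle<0$. Both $\psi_{h,\theta}$ and $\phi_h$ equal $Q(w)+O(|w|^3)$, where

$$Q(w)=(r'-r)(r'-r+c'-c).$$

### 3.2. The probability of multiple outcomes

Let $K$ be the convex hull of the support of $\zeta$, and let $\Sigma$ be the covariance of $\zeta$. Define

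$$\Lambda(\lambda)=\log\mathbb Ee^{\lambda\cdot\zeta},\qquad J(w)=\sup_\lambda\{\lambda\cdot w-\Lambda(\lambda)\}.$$

For $Z\sim N(0,\Sigma)$, conditioning on the factor $r'-r$ in $Q$ gives $\mathbb Ee^{-\nu Q(Z)}=e^{-\Gamma(\nu)}$, where

$$\Gamma(\nu)=\tfrac12\log\big(1+2(1+\omega)v\nu-(1-\omega^2)v^2\nu^2\big).$$

Here $\nu\geq0$ ranges over the bounded interval on which the argument is positive. Put

$$G(\xi)=\max_\nu\{\Gamma(\nu)-\nu\xi\}.$$

This function is nonnegative, nonincreasing and Lipschitz. At $\xi=0$, the maximizer and the maximum are

$$\nu_0=\frac1{v(1-\omega)},\qquad I_0=\frac12\log\frac2{1-\omega}.$$

For a function $\phi$ on $K$, set

$$\mathcal I(\phi)=\inf\Big\{\sum_{l=1}^qJ(w^{(l)})+G\Big(-\sum_{l=1}^q\phi(w^{(l)})\Big):\ q\ge0,\ w^{(l)}\in K\Big\}.\tag{3}$$

The first term is the cost of $q$ hubs, that is, nodes with atypical degrees. The second is the cost of a collective fluctuation of all other degrees.

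**Theorem 2.** *Let Assumption 3 hold. If $\mathcal R$ is unbounded, suppose also that $\mathbb P(a_{12}=0)$ and $\mathbb P(b_{12}=0)$ are less than $\sqrt{(1-\omega)/2}$. Then*

$$\lim_{n\to\infty}-\frac1n\log\mathbb P(\mathcal B_n)=\inf_{R\in\mathcal R}\mathcal I(\phi_h),\qquad \lim_{n\to\infty}-\frac1n\log\mathbb P(\mathcal M_n)=\inf_{R\in\mathcal R,\ \theta\in[0,1]}\mathcal I(\psi_{h,\theta}).$$

*Both limits lie in $(0,I_0]$. If, for all $R\in\mathcal R$ and $\theta\in[0,1]$,*

$$J(w)+\nu_0\psi_{h,\theta}(w)\ge0\quad\text{whenever }J(w)<I_0,\tag{4}$$

*then both probabilities equal $\big(\frac{1-\omega}2\big)^{n/2+o(n)}$.*

**Corollary 1.** *Let the layers be independent, uniformly random loopless digraphs on $n$ nodes. For every nonempty $\mathcal R$, including $\mathcal R=(1,\infty)$,*

$$\mathbb P(\mathcal B_n)=2^{-n/2+o(n)},\qquad\mathbb P(\mathcal M_n)=2^{-n/2+o(n)}.$$

**Remark 1.** Condition (4) can be met for every $\omega\in(-1,1)$. If $\zeta$ is a linear image of independent random signs, then $J$ dominates the Gaussian rate function $J_0$. The form $J_0+\nu_0Q$ is positive definite on the span of $K$, because $\mathbb Ee^{-\nu_0Q(Z)}<\infty$. Hence (4) holds once $\zeta$ is multiplied by a small enough constant.

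### 3.3. The typical outcome

**Theorem 3.**

1. *Fix $\gamma>0$ and a bounded $\mathcal R$. Let the layers be independent directed Erdős–Rényi graphs with edge probability $p\in[n^{\gamma-1},1/2]$. Then $\mathbb P(\mathcal M_n)\to0$.*
2. *Let Assumption 3 hold with $A$ and $B$ identically distributed, and take $\tau_1=\tau_2=\tau>1$. Put $\chi=(1-1/\tau)\sqrt{v(1+\omega)}$, and let $\mathcal N$ be standard normal. With probability tending to one, the outcome is unique. The probability of coexistence tends to $\mathbb P(|\mathcal N|<\chi/2)$, and each virus wins with half of the remaining limiting probability. The final share $\langle y\rangle/\langle x+y\rangle$ converges in law to $\frac12+\mathcal N/\chi$, clipped to $[0,1]$.*

## 4. Case Studies

### 4.1. Uniformly random digraphs

Here $v=2$ and $\omega=0$. For equal rates $\tau=2$, Theorem 3 gives a limiting coexistence probability of $\operatorname{erf}(1/4)\approx0.276$. Each virus wins with limiting probability about $0.362$.

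Bistability is rare, but it is easy to induce. Fix $R>1$ and leave $A$ unchanged. Choose four nodes in $B$. Give each an incoming edge from every unchosen node, and a single outgoing edge, directed to an unchosen node.

With probability tending to one, Theorem 1 still applies with $\epsilon=O(n^{-1/2})$. The four nodes have $w_i\to(0,0,1,-1)$. By (15) below, the remaining nodes contribute $2+o(1)$ to $\sum_i\phi_h(w_i)$. Thus

$$\sum_i\phi_h(w_i)\to2-\frac4{1+h}<0,$$

and the network is bistable for an interval of $\tau_2$. This is a counterpart of the construction in [1] that needs no edge weights.

### 4.2. A regime in which hubs matter

Take independent Erdős–Rényi layers with a small fixed edge probability $p$, and let $R=5/4$. Then $v=2(1-p)/p$, $\omega=0$ and $h=1/5$.

Consider a hub with normalized degrees $(8,200,30,0)$. Its value of $\phi_h$ is $-35200/16.32<-2156$. Its cost is $p\sum(a\log a-a+1)+O(p^2)$, where the sum runs over the four degrees and is less than $945$. Since $G(\xi)=I_0-\xi/v+O(\xi^2/v^2)$, formula (3) gives

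$$\mathcal I(\phi_h)\le I_0-133p+O(p^2).$$

For all sufficiently small $p$, bistability is therefore exponentially more likely than $2^{-n/2}$. The hub terms in (3) cannot be omitted.

## 5. Conclusion

For dense random layers with bounded weights and $|\omega|<1$, dependence on the initial state is exponentially rare, and Theorem 2 gives the exact exponent. Under (4), that exponent depends only on reciprocity. For sparser layers we proved only that the probability tends to zero, assuming polynomial degree and bounded $R$. The exact rate in that regime, bounded-degree networks, and the case $\omega=-1$ of random tournaments are not settled here.

## Appendix A. Proof of Theorem 1

*Step 1: profiles.* Let $\alpha=(\alpha_1,\alpha_2)\ge0$ with $\sigma=\alpha_1+\alpha_2<1$. A *profile* at $\alpha$ consists of positive vectors $u_1,u_2$ of mean one and numbers $\mu_1,\mu_2$ such that

$$A(mu_1)=\mu_1u_1,\quad B(mu_2)=\mu_2u_2,\quad \frac1m=\mathbf 1+\alpha_1(u_1-\mathbf 1)+\alpha_2(u_2-\mathbf 1).\tag{5}$$

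A profile exists by Brouwer's theorem, applied to the map sending $(u_1,u_2)$ to the normalized Perron vectors of $A\operatorname{diag}(m)$ and $B\operatorname{diag}(m)$.

Put $x=\alpha_1mu_1$ and $y=\alpha_2mu_2$. Then $s:=\mathbf 1-x-y=(1-\sigma)m>0$. With $S=\operatorname{diag}(s)$,

$$\rho(SA)=(1-\sigma)\mu_1,\qquad SAx=(1-\sigma)\mu_1x,$$

and likewise for $B$. So $(x,y)$ is an equilibrium whenever

$$\tau_1(1-\sigma)\mu_1=1,\qquad\tau_2(1-\sigma)\mu_2=1.\tag{6}$$

Conversely, each coexistence equilibrium comes from exactly one profile satisfying (6). It is given by $1-\sigma=1/\langle1/s\rangle$, $\alpha_1u_1=(1-\sigma)x/s$ and $\alpha_2u_2=(1-\sigma)y/s$.

*Step 2: a priori bounds.* We write the estimates for virus 1. Those for virus 2 are identical.

For any $0<s\le\mathbf 1$, the matrix $S^{1/2}AS^{1/2}$ is within $\epsilon$ of a symmetric rank-one matrix with eigenvalue $\langle s\rangle$. The Bauer–Fike theorem and continuity of eigenvalues give

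$$|\rho(SA)-\langle s\rangle|\le2\epsilon.\tag{7}$$

Since $\langle1/m\rangle=1$, Jensen's inequality gives $\langle\min(m,1)\rangle\ge\langle1/(1+1/m)\rangle\ge1/2$. By (7) and monotonicity of $\rho$, we get $\mu_1\ge1/4$.

Let $U=(I-\Pi)A$, so that $\|U\|\le\epsilon$ and $U\mathbf 1=r$. From (5),

$$\mu_1(u_1-\mathbf 1)=U(mu_1),\qquad\mu_1=\langle(\mathbf 1+c)mu_1\rangle.\tag{8}$$

As $x\le\mathbf 1$, we obtain $\alpha_1\|u_1-\mathbf 1\|\le4\epsilon$, and hence $\|1/m-\mathbf 1\|\le8\epsilon$. The identity

$$x-\alpha_1\mathbf 1=\alpha_1(u_1-\mathbf 1)-x(1/m-\mathbf 1)$$

then gives $\|x-\alpha_1\mathbf 1\|=O(\epsilon)$. Thus $\langle s\rangle=1-\sigma+O(\epsilon)$. By (7), the first equation in (6) forces $\sigma=h+O(\epsilon)$.

We may therefore restrict to $\sigma<\sigma_0$, where $\sigma_0=1-1/(2L)$ in case (a) and $\sigma_0=1$ in case (b). In both cases $m^0:=1/(\mathbf 1+\alpha_1r+\alpha_2r')$ is at most $2L$.

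We claim that also $m\le2L$. In case (a), this follows from $1/m\ge1-\sigma$. In case (b), we have $\|Uz\|_\infty\le2L\|z\|$ for all $z$, so entrywise

$$\mu_1\alpha_1(u_1-\mathbf 1)=Ux=\alpha_1r+O(\epsilon).$$

Also $\mu_1\alpha_1=\langle Ax\rangle=\alpha_1+O(\epsilon)$. Hence $1/m=1/m^0+O(\epsilon)\ge1/L-O(\epsilon)$ entrywise, which proves the claim.

By (8), $u_1=\sum_{j\ge0}W^j\mathbf 1$ with $W=\mu_1^{-1}U\operatorname{diag}(m)$. The bounds on the degrees and on $\|U\|$ give

$$\|W^j\mathbf 1\|_\infty\le\min\{(16L^2)^j,\ \sqrt n\,(8L\epsilon)^j\}.$$

Using the first bound for $j<L$ and the second for $j\ge L$, we get $\|u_1\|_\infty=O(1)$. Equations (5) and (8) now yield

$$\|u_1-\mathbf 1\|+\|m-\mathbf 1\|+|\mu_1-1|=O(\epsilon),\qquad\|u_1-\mathbf 1-r\|+\|m-m^0\|=O(\epsilon^2).\tag{9}$$

*Step 3: comparison of two profiles.* Mark a second profile by hats. Write $\delta$ for unhatted minus hatted quantities, and put $D=|\delta\alpha|$. Subtracting the two versions of (8) gives

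$$\mu_1\,\delta u_1=U\,\delta(mu_1)-\langle(\mathbf 1+c)\,\delta(mu_1)\rangle(\hat u_1-\mathbf 1).$$

Hence $\|\delta u_1\|=O(\epsilon)\|\delta m\|$. From (5), $\|\delta m\|=O(\epsilon D+\|\delta u_1\|+\|\delta u_2\|)$. Together these give

$$\|\delta m\|=O(\epsilon D),\qquad\|\delta u_1\|+\|\delta u_2\|=O(\epsilon^2D).$$

In particular, the profile at $\alpha$ is unique.

We have $\delta m=-m\hat m\,\delta(1/m)$. The vector $\delta(1/m)$ has mean zero, and it differs from $r\,\delta\alpha_1+r'\delta\alpha_2$ by $O(\epsilon^2D)$ in norm. With (9), this shows that

$$\langle\delta m\rangle=O(\epsilon^2D),\qquad\|\delta m-\delta m^0\|=O(\epsilon^2D).$$

Let $\ell>0$ have mean one and satisfy $A^\top(\hat m\ell)=\hat\mu_1\ell$. The series argument of Step 2, applied to $A^\top$, gives $\|\ell\|_\infty=O(1)$ and $\|\ell-\mathbf 1-c\|=O(\epsilon^2)$. Evaluating $\langle\hat m\ell\,A(mu_1)\rangle$ in two ways gives

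$$\frac{\mu_1}{\hat\mu_1}-1=\frac{\langle\ell u_1\,\delta m\rangle}{\langle\ell u_1\hat m\rangle}=\langle\delta m\rangle+\langle(r+c+rc)\,\delta m^0\rangle+O(\epsilon^3D).$$

Thus $\log\mu_1$ is $O(\epsilon^2)$-Lipschitz in $\alpha$. Subtracting the same formula for $\mu_2$ shows that

$$\log(\mu_1/\mu_2)+\langle km^0\rangle\quad\text{is }O(\epsilon^3)\text{-Lipschitz in }\alpha.\tag{10}$$

At $\alpha=0$, (8) and (9) give $\mu_1=\rho(A)=1+\langle rc\rangle+O(\epsilon^3)$. Since $\langle k\rangle=\langle r'c'-rc\rangle$, the function in (10) is $O(\epsilon^3)$ at $0$, and therefore everywhere.

*Step 4: the function $T$.* Along $\alpha=\sigma(1-\theta,\theta)$, the function $\log(\tau_1(1-\sigma)\mu_1)$ decreases in $\sigma$ with slope at most $-1/2$. It is positive at $0$, negative near $\sigma_0$, and $O(\epsilon^2h)$ at $\sigma=h$. It therefore has a unique zero $\sigma(\theta)=h(1+O(\epsilon^2))$, and this zero is $O(\epsilon^2h)$-Lipschitz in $\theta$.

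Define $T(\theta)=\tau_1\mu_1/\mu_2$ at this profile. Item 1 follows from Step 1 and (9).

The first and second derivatives of $\langle km^0\rangle$ in $\alpha$ are $O(\epsilon^2)$. Replacing $\sigma(\theta)$ by $h$ in this term therefore causes an error of size and Lipschitz constant $O(\epsilon^4h)$. So (10) proves item 4.

At $\theta=0$ the profile represents $(\bar x,0)$, whence $\rho(\tau_2(I-\bar X)B)=\tau_2/T(0)$. At $\theta=1$ it represents $(0,\bar y)$ for the rate $\tau_2=T(1)$, and there $\rho(\tau_1(I-\bar Y)A)=1$. Since $\bar y$ increases strictly with $\tau_2$, the number $\rho(\tau_1(I-\bar Y)A)-1$ has the sign of $T(1)-\tau_2$. Item 2 follows from Proposition 1.

*Step 5: global dynamics.* Suppose that $T$ is strictly increasing. By Step 4, exactly one equilibrium $e^*$ satisfies both $\rho(\tau_1SA)\le1$ and $\rho(\tau_2SB)\le1$. It is the one named in item 3. No other equilibrium is the limit of an interior trajectory, since near it one virus would grow exponentially.

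We show that every limit point of an interior trajectory is $\succeq e^*$. If $e^*=(\bar x,0)$, this follows from $\limsup x\le\bar x$. Otherwise $\tau_2(I-\bar X)B$ has spectral radius greater than one. Let $z>0$ be its Perron vector.

For small $\eta>0$ and then small $\eta'>0$, the interior point $((1+\eta)\bar x,\eta'z)$ satisfies $\dot x<0<\dot y$, and it is $\preceq$ the given trajectory at some time. Its own trajectory increases in the order and so converges to an equilibrium [14, Chapter 3]. That equilibrium must be $e^*$, and comparison proves the claim. Exchanging the viruses gives the reverse inequality, so $e^*$ attracts $\operatorname{Int}\Delta$.

If $T$ is not strictly increasing, then it either repeats a value on $(0,1)$ or is strictly decreasing. In the first case, some $\tau_2$ has two coexistence equilibria. In the second, the rate $\tau_2=T(1/2)$ has a coexistence equilibrium while $(\bar x,0)$ is exponentially stable. In neither case is the outcome unique. ∎

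## Appendix B. Proof of Theorem 2

Let $d_i=\frac1n\sum_{j\ne i}\zeta_{ij}\in K$, and let $\bar d$ be the average of the $d_i$. Let $P$ be the coordinate swap for which $\zeta_{ji}=P\zeta_{ij}$. Then $P\Sigma=\Sigma P$ and $\Lambda\circ P=\Lambda$.

Let $\Omega$ be the event that $\|A-\Pi\|,\|B-\Pi\|\le L_0/\sqrt n$. Hoeffding's inequality, with a union bound over two $1/4$-nets of the sphere, lets us fix $L_0$ so that $\mathbb P(\Omega^c)\le e^{-(I_0+1)n}$. On $\Omega$,

$$\sum_i|d_i|^2\le C,\qquad|\bar d|\le C/\sqrt n.\tag{11}$$

We use a large cutoff $M$. The symbol $o_M(1)$ denotes a quantity that tends to zero when first $n\to\infty$ and then $M\to\infty$. Constants $C$ do not depend on $n$ or $M$.

Fix a smooth compactly supported $f$ on $\mathbb R^4$ with $f=Q$ for $|g|\le1/2$, $f\ge Q$ for $|g|\le1$, and $f\ge0$ for $|g|\ge1$. Put $f_M(g)=M^2f(g/M)$, so that $|\nabla f_M(g)|\le C|g|$.

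For a set of nodes $H$ and $i\notin H$, let $g_i^H$ be the vector $n^{-1/2}\sum_{j\notin H,\,j\ne i}\zeta_{ij}$ minus its average over $i\notin H$. Set

$$F_M^H=\frac1n\sum_{i\notin H}f_M(g_i^H).$$

**Lemma 1.** *For fixed $\xi$, uniformly over deterministic sets $H$ with $|H|\le Cn/M^2$,*

$$\tfrac1n\log\mathbb P(F_M^H\le\xi)=-G(\xi)+o_M(1).$$

*Proof.* First let the $\zeta_{ij}$ be Gaussian with covariance $\Sigma$, and put $N=n-|H|$. Comparing covariances shows that $(g_i^H)$ has the law of $(Z_i-\bar Z)$, where the $N$ vectors $Z_i$ are independent centred Gaussians with covariance

$$\big((N-1)\Sigma-\Sigma P\big)/n=\Sigma+o_M(1).$$

The mean $\bar Z$ is independent of $(Z_i-\bar Z)$ and tends to zero in probability. For $\delta>0$, any $\nu$ in the domain of $\Gamma$, and large $n$, it follows that

$$\mathbb P(F_M^H\le\xi)\le2\,\mathbb P\Big(\frac1n\sum_if_M(Z_i)\le\xi+\delta\Big)\le2e^{n\nu(\xi+\delta)}\big(\mathbb Ee^{-\nu f_M(Z_1)}\big)^N.$$

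The last expectation is at most $\mathbb Ee^{-\nu Q(Z_1)}+\mathbb P(|Z_1|>M)=e^{-\Gamma(\nu)}+o_M(1)$. This gives the upper bound.

For the lower bound, let $\nu$ attain $G(\xi-\delta)$. Then $\Gamma'(\nu)\le\xi-\delta$ and $\Gamma(\nu)-\nu\Gamma'(\nu)=G(\xi-\delta)$. Tilt each $Z_i$ by $e^{-\nu Q}$. The tilted vectors are still independent centred Gaussians. For large $M$ and $n$, both $F_M^H$ and $\frac1n\sum Q(Z_i)$ are within $\delta$ of $\Gamma'(\nu)$ with tilted probability at least $1/2$. Undoing the tilt gives

$$\mathbb P(F_M^H\le\xi)\ge\exp\{-n(G(\xi-\delta)+\nu\delta+o_M(1))\}.$$

As $\delta$ is arbitrary, the Gaussian case follows.

For the general case, take a smooth nondecreasing $u$ equal to $0$ on $(-\infty,\xi]$ and to a large constant $b$ on $[\xi+\delta,\infty)$. Put $V=-nu(F_M^H)$. Under either law,

$$\mathbb P(F_M^H\le\xi)\le\mathbb Ee^V\le\mathbb P(F_M^H\le\xi+\delta)+e^{-bn}.$$

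A single $\zeta_{ij}$ enters two of the $g_l^H$ with coefficient $O(n^{-1/2})$, and the others with coefficient $O(n^{-3/2})$. For fixed $M$ and $u$, the derivatives of $V$ of orders $1,2,3$ in this variable are therefore $O(n^{-1/2})$, $O(n^{-1})$ and $O(n^{-3/2})$.

Hold the other variables fixed. Then $e^{V(z)-V(0)}$ differs from its quadratic Taylor polynomial by $O(n^{-3/2}|z|^3e^{|z|})$. That polynomial has the same expectation, $1+O(1/n)$, under both laws. Replacing one $\zeta_{ij}$ by a Gaussian thus multiplies $\mathbb Ee^V$ by $1+O(n^{-3/2})$. All replacements together contribute a factor $e^{O(\sqrt n)}$. Since $\xi$, $\delta$ and $b$ are arbitrary and $G$ is continuous, the lemma follows. ∎

From now on, $g_i=g_i^\emptyset=\sqrt n(d_i-\bar d)$. Define

$$H_*=\{i:|g_i|>M\},\qquad\Xi=\frac1n\sum_{i\notin H_*}Q(g_i).$$

On $\Omega$, we have $|H_*|\le Cn/M^2$.

**Lemma 2.** *Let $\lambda:K\to\mathbb R^4$ be measurable with $|\lambda(w)|\le C|w|$, and put $j(w)=\lambda(w)\cdot w-\Lambda(\lambda(w))$. For fixed $\xi$ and $z$,*

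$$\mathbb P\Big(\Omega,\ \Xi\le\xi,\ \sum_{i\in H_*}j(d_i)\ge z\Big)\le\exp\{-n(G(\xi)+z-o_M(1))\}.$$

*Proof.* Work on this event, with $H=H_*$. For $i\notin H$, the difference $g_i-g_i^H$ is the centred version of $n^{-1/2}\sum_{l\in H}\zeta_{il}$, plus the average of $g$ over $H^c$. The spectral bound in $\Omega$ controls the first part. The second is controlled by $|\sum_{H^c}g_i|=|\sum_Hg_i|\le C\sqrt{n|H|}$. We obtain

$$\sum_{i\notin H}|g_i-g_i^H|^2\le C|H|.$$

Since $f_{2M}(g_i)=Q(g_i)$ for $i\notin H$, the gradient bound and Cauchy–Schwarz give

$$F_{2M}^H\le\xi+C/M.\tag{12}$$

For $i\in H$, round $\lambda(d_i)$ towards zero to a point $\lambda_i\in n^{-1/2}\mathbb Z^4$. Set $\lambda_i=0$ for $i\notin H$. As $\sum_H|d_i|\le C\sqrt n/M$, we have $\sum_i|\lambda_i|\le C\sqrt n/M$ and

$$\sum_{i\in H}\big(\lambda_i\cdot d_i-\Lambda(\lambda_i)\big)\ge z-C/M.\tag{13}$$

There are only $e^{no_M(1)}$ possible pairs $(H,(\lambda_i))$. Indeed, $|H|\le Cn/M^2$, and $\sqrt n(\lambda_i)_{i\in H}$ is an integer vector of $\ell^1$ norm at most $Cn/M$.

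Fix one such pair. Event (12) depends only on edges avoiding $H$, and event (13) only on edges meeting $H$, so they are independent. Lemma 1 bounds the first. For the second, the Hessian of $\Lambda$ is bounded and $\Lambda\geq0$, so

$$\log\mathbb Ee^{n\sum_i\lambda_i\cdot d_i}=\sum_{i<l}\Lambda(\lambda_i+P\lambda_l)\le n\sum_i\Lambda(\lambda_i)+C\Big(\sum_i|\lambda_i|\Big)^2.$$

By Markov's inequality, (13) has probability at most $e^{-n(z-C/M)}$. A union bound over the pairs completes the proof. ∎

**Lemma 3.** *Let $\phi$ be smooth and compactly supported, with $\phi=Q+O(|w|^3)$. Put $\Phi=\sum_i\phi(d_i-\bar d)$. For small $\delta>0$ and large $n$, the following hold with $C$ independent of $\phi$ and $\delta$.*

1. *$\mathbb P(\Omega,\ \Phi\le\delta)\le e^{-n(\mathcal I(\phi)-C\delta)}$.*
2. *With probability at least $e^{-n(\mathcal I(\phi)+C\delta)}$, we have $\Phi\le-\delta$, both layers are irreducible, and $\|A-\Pi\|,\|B-\Pi\|=O_{\phi,\delta}(n^{-1/2})$.*

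*Proof.* By Taylor's formula, (11) and $|\nabla\phi(w)|=O(|w|)$, on $\Omega$ we have

$$\Phi=\Xi+\sum_{i\in H_*}\phi(d_i)+o_M(1).\tag{14}$$

*Upper bound.* We choose measurable maps $w\mapsto\lambda(w)$ and $w\mapsto w^\sharp\in K$ such that $|\lambda(w)|=O(|w|)$ and

$$\phi(w^\sharp)\le\phi(w)+\delta|w|^2,\qquad j(w)\ge\min\{J(w^\sharp),I_0\}-\delta|w|^2.$$

Near $0$, take $w^\sharp=w$ and let $\lambda(w)$ invert $\nabla\Lambda$ on the span of $K$. Every other point $w_0\in K$ has a neighbourhood on which $w^\sharp=w_0$ and a constant $\lambda$ work, by the definition of $J$. Finitely many of these neighbourhoods cover the rest of $K$.

On $\Omega\cap\{\Phi\le\delta\}$, (11) and (14) give $\Xi\le-\sum_{H_*}\phi(d_i^\sharp)+C\delta$ for large $M$ and $n$. Since $\mathcal I(\phi)\le I_0$, definition (3) then gives

$$G(\Xi)+\sum_{i\in H_*}j(d_i)\ge\mathcal I(\phi)-C\delta.$$

Both $\Xi$ and $\sum_{H_*}j(d_i)$ are bounded on $\Omega$, uniformly in $n$ and $M$. Cover their range by finitely many squares of side $\delta$, and apply Lemma 2 to each.

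*Lower bound.* First fix $\xi$ with $G(\xi)<I_0+1/2$, and a small $\eta>0$. Since $\Xi\le F_M^\emptyset$, Lemma 1 gives

$$\mathbb P(\Xi\le\xi)\ge e^{-n(G(\xi)+o_M(1))}.$$

Apply Lemma 2 with $\lambda(w)=c_0w$, where $c_0>0$ is so small that $j(w)\ge c_0|w|^2/2$. For large $M$, the part of $\{\Xi\le\xi\}$ on which $\Omega$ fails or $\sum_{H_*}|d_i|^2\ge\eta$ has exponentially smaller probability. Taking $\eta$ small and using (14), we see that the event

$$\Omega\cap\{\Phi\le\xi+\delta\}\cap\{\max_i|d_i|\le1/2\}$$

has probability at least $e^{-n(G(\xi)+\delta)}$.

Now choose $w^{(1)},\dots,w^{(q)}$ within $\delta$ of the infimum in (3). After shrinking them slightly towards $0$, which does not increase $J$, we may assume that all their coordinates exceed $-1$. Impose the preceding event on the network formed by the last $n-q$ nodes, with $\xi=-\sum_l\phi(w^{(l)})-3\delta$.

For each $l\le q$, require also that $\frac1n\sum_{i>q}\zeta_{li}$ lie in a small fixed neighbourhood of $w^{(l)}$. By Cramér's theorem [15], this has probability at least $e^{-nJ(w^{(l)})-o(n)}$. These $q+1$ events are independent, so their intersection has the required probability.

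Adding the $q$ nodes changes every other $d_i-\bar d$ by $O(q/n)$. It changes their total contribution to $\Phi$, and the spectral norms, by $O(qn^{-1/2})$. Hence $\Phi\le-\delta$ on the intersection, and the norm bounds hold.

Finally, all degrees are bounded below there. A reducible layer would thus have a zero block with both dimensions proportional to $n$. This contradicts the norm bounds. ∎

**Proof of Theorem 2.** Suppose that both layers are within $O(n^{-1/2})$ of $\Pi$. Normalizing them multiplies each coordinate of $d_i-\bar d$ by $1+O(n^{-1/2})$ and turns it into $w_i$. So $\sum_i\phi(w_i)=\Phi+O(n^{-1/2})$ for every $\phi$ as in Lemma 3.

Assume first that $\mathcal R$ is bounded. The functions $\phi_h$ and $\psi_{h,\theta}$ are smooth on a common neighbourhood of $K$, and we multiply them by a cutoff equal to one near $K$. Theorem 1(a) applies with $n\epsilon^3=O(n^{-1/2})$. For irreducible layers, fixed $\delta>0$ and large $n$, it gives two implications:

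- If $\mathcal B_n$ holds, then $\Phi\le\delta/2$ for some $\phi=\phi_h$ with $R\in\mathcal R$.
- If $\Phi\le-\delta$ for such a $\phi$, then $\mathcal B_n$ holds.

The same implications hold for $\mathcal M_n$ with the functions $\psi_{h,\theta}$. By (11), $\Phi$ is uniformly Lipschitz in $(h,\theta)$ on $\Omega$, so a finite net of parameters suffices for the upper bounds. Lemma 3, followed by $\delta\to0$, gives both limits.

If $\mathcal R$ is unbounded, the lower bounds are unchanged, since each uses one value of $R$. For the upper bounds, choose $t,\kappa>0$ with

$$e^{t\kappa}\,\mathbb Ee^{-tna_{12}}<e^{-I_0},$$

and likewise for $b_{12}$. This is possible by the extra hypothesis. Some in-degree is at most $\kappa$ only with probability $O(ne^{-nI_0})$, and otherwise Theorem 1(b) applies on $\Omega$.

Moreover, $J(w)>I_0$ when $\min(r,r')\le-1+\kappa$. We may therefore use a cutoff equal to one near $K\cap\{r,r'\ge-1+\kappa\}$ and supported in $\{r,r'>-1\}$, without changing (3). The resulting functions are uniformly smooth for $h\in[0,1]$, and the previous argument applies.

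Taking $q=0$ in (3) shows that the limits are at most $I_0$, so only points with $J<I_0$ matter. If $J+\nu\psi_{h,\theta}\ge0$ at those points for all $\theta$, then also $J+\nu\phi_h\geq0$ there. The inequality $G(\xi)\ge\Gamma(\nu)-\nu\xi$ then bounds both limits below by $\Gamma(\nu)$.

Under (4) we take $\nu=\nu_0$. In general, $J(w)\ge c_0|w|^2/2$, and $|\psi_{h,\theta}(w)|\le C|w|^2$ on $\{J<I_0\}$. Some small $\nu>0$ therefore works, and the limits are positive. ∎

## Appendix C. Proofs of Corollary 1 and Theorem 3

**Proof of Corollary 1.** Give each edge the weight $2/n$. The coordinates of $\zeta$ are then independent signs, so $v=2$, $\omega=0$ and $J(w)\ge|w|^2/2$. Also $\mathbb P(a_{12}=0)=1/2<1/\sqrt2$. By (4), it suffices to prove that

$$|w|^2+\psi_{h,\theta}(w)\ge0\qquad\text{for }|w|^2<\log2<0.694.$$

By symmetry between the layers, assume $a:=1+r\le a':=1+r'$. Both numbers are positive. Put $D=a'-a$, $N=\sqrt{a^2+a'^2}$ and $z=\sqrt{c^2+c'^2}$. Then $k\ge D-Nz$ and $1+hr^\theta\ge\min(1,a)$. It is therefore enough to show that

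$$F:=r^2+r'^2+z^2+\frac{D(D-Nz)}{\min(1,a)^2}\ge0.$$

If $a\ge1$, use $r^2+r'^2\ge D^2/2$ and $N^2\le(\sqrt2+|w|)^2<6$. These give $F\ge\frac32D^2-NDz+z^2\ge0$.

If $a<1$, put $t=D/a$ and $\beta=N/a=\sqrt{1+(1+t)^2}$. Since $D=ar'-a'r$, we have $r^2+r'^2\ge t^2/\beta^2$. Hence

$$F\ge t^2/\beta^2+t^2-t\beta z+z^2.$$

For $\beta^2\le4.8$, the discriminant in $z$ is nonpositive, so $F\geq0$.

For $\beta^2>4.8$, monotonicity in $t$ gives $t^2/\beta^2>0.187$, $\beta<t+1.25$ and $t\beta>2$. It follows that $z<0.713$, and that the last bound decreases in $z$ on $[0,1]$. Substituting $z=0.713$ gives

$$F\ge0.695-0.892t+0.287t^2>0,$$

because $0.892^2<4(0.695)(0.287)$. ∎

**Proof of Theorem 3.** In item 1, give each edge the weight $1/(np)$, so that $v=2(1-p)/p$. In both items, $\mathbb E|\zeta|^2=O(v)$, $\mathbb E|\zeta|^4=O(v^3)$ and $v=O(n)$.

The matrix $\sum_id_id_i^\top$ has mean $(1-1/n)\Sigma$. Resampling one $\zeta_{ij}$ changes it by an amount of mean square $O(v^2/n^3)$. By the Efron–Stein inequality, its entries have variance $O(v^2/n)$. Also $\mathbb E|\bar d|^2=O(v/n^2)$. Therefore, in probability,

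$$\sum_iw_iw_i^\top=\Sigma+o(v),\qquad\sum_iQ(w_i)=(1+\omega+o(1))v.\tag{15}$$

The scalar and matrix Bernstein inequalities [16] show that, with probability tending to one, $\max_i|w_i|$, $\|A-\Pi\|$ and $\|B-\Pi\|$ are at most $\epsilon=C\sqrt{v\log n/n}$. The layers are then irreducible, as in Lemma 3, and Theorem 1(a) applies. Since $\epsilon^3=o(v/n)$, (15) gives

$$\langle\psi_{h,\theta}\rangle=(1+\omega+o(1))\,v/n$$

uniformly in $h$ and $\theta$. So $T$ is strictly increasing. This proves item 1 and the uniqueness in item 2.

For the rest of item 2, expand (2) to second order in $w_i$. The linear terms sum to zero, which leaves

$$n\log\frac{T(\theta)}{\tau_1}=\sum_i(r_ic_i-r_i'c_i')+h\sum_i(r_i'+c_i'-r_i-c_i)\,r_i^\theta+o(1).$$

Write $r^\theta=\frac12(r+r')+(\theta-\frac12)(r'-r)$ and apply (15). The first sum and the terms containing $r+r'$ tend to zero, because the layers have the same law and $P\Sigma=\Sigma P$. Hence, uniformly in $\theta$ and in probability,

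$$n\log\frac{T(\theta)}{\tau_1}\to(1-1/\tau)\,v(1+\omega)\big(\theta-\tfrac12\big).$$

After normalization, the ratio of the two rates is the original value of $\langle B\mathbf 1\rangle/\langle A\mathbf 1\rangle$. By the central limit theorem, $n$ times its logarithm converges in law to $\sqrt{v(1+\omega)}\,\mathcal N$. Items 1 and 3 of Theorem 1 now give the stated limits. ∎
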